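\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathsf H}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Accuracy Limits for Time-dependent Continuous Approximations of the Sliding Mode Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adly and Le proposed to remove chattering by replacing $\Sign$ with a continuous function that depends on time. We ask how accurate any such replacement can be for their test equation $\dot e=\mu(t)-S(t,e)$ in $\R^d$, under the explicit Euler scheme with step $h$. The law $S$ has no memory, reads $e$ exactly, may depend on $h$, and is bounded by some $L>1$. Its error is the worst asymptotic error when the initial state, $\mu$ and the first $r\ge1$ derivatives of $\mu$ are bounded by $1$.

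The function of Adly and Le has error at least $h/2$, which a fixed saturation matches to leading order. For $d=1$ and every $r$, the best continuous time-dependent laws have error of exact order $h\log\log(1/h)/\log(1/h)$. For $d\ge2$ they gain a power of $h$. When $r=1$, the exact order is $h^{4/3}$ in every even dimension; in odd dimensions $d\ge3$ a gap remains. Without continuity the exact order is $h^{1+\tau_r}$, with explicit exponents $\tau_1=1/3$, $\tau_2=5/9,\dots$ that grow like $\log r$.
\end{abstract}

\section{Introduction}
A sliding mode observer rejects a matched uncertainty through a discontinuous output injection, and the discontinuity produces chattering. The usual remedy is a fixed continuous approximation of $\Sign$ \cite{SEFL}. In their work on observers for set-valued Lur'e systems, continued in \cite{AHL}, Adly and Le \cite{AL} let the approximation vary with time. They use
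\begin{equation}\label{AL}
\Sign_\delta(t,e)=\Big(1-\frac{(1-\|e\|/\delta(t))_+}{(1+M\|e\|)^N}\Big)\frac e{\|e\|},\qquad \Sign_\delta(t,0)=0,
\end{equation}
where $M,N>0$ and the guiding function $\delta>0$ is non-increasing. They compare it numerically with fixed approximations on $\dot e\in\mu-L\Sign(e)$ in $\R$ and $\R^3$, which is the simplest form of the output error equation of their observer. They leave the value of time dependence as a subject for further study.

We consider all replacements of this kind at once, under the explicit scheme
\begin{equation}\label{sys}
e_{k+1}=e_k+h\big(\mu(kh)-S(kh,e_k)\big),\qquad e_k\in\R^d.
\end{equation}
Here $\mu$ is unknown and has $r$ bounded derivatives. Explicit and implicit discretizations of $\Sign$ give an error of order $h$ \cite{Lev,AB,HAB}. The order $h^2$ is obtained by adding memory, either a delayed estimate of $\mu$ \cite{SDO} or an integrator. Seeber and Andritsch \cite{SA} proved that this order is optimal for Lipschitz uncertainties, and Zapf et al.\ \cite{ZAFH} recently treated the double integrator. Those lower bounds allow memory, so they do not locate the limit for \eqref{sys} between $h^2$ and $h$. For other criteria, periodic time dependence can help \cite{KPT} or be useless \cite{SZ}.

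The table lists our results on the smallest worst-case error as $h\to0$, under Assumptions 1--2 of Section 2.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccl}
\hline
laws & $d$ & $r$ & smallest error\\ \hline
$L\Sign_\delta$ & any & any & $\ge h/2$\\
continuous, fixed & $1$ & any & $h/2+O(h^{3/2})$\\
continuous, time-dependent & $1$ & any & $\asymp h\log\log(1/h)/\log(1/h)$\\
continuous, time-dependent & even & $1$ & $\asymp h^{4/3}$\\
continuous, time-dependent & odd, $\ge3$ & $1$ & between $ch^{4/3}$ and $Ch^{1+\frac{d-1}{3d-1}}$\\
arbitrary, time-dependent & any & any & $\asymp h^{1+\tau_r}$\\ \hline
\end{tabular}
\end{center}

Our main contribution is the contrast between the third and fourth lines. On the real line, continuity restricts the benefit of time dependence to a logarithmic factor, however smooth $\mu$ is. The restriction also applies to all radial and all componentwise approximations in $\R^d$. In the plane, a continuous law that couples the coordinates is of the same order of accuracy as the best discontinuous law when $r=1$.

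The laws that we construct keep an estimate of $\mu$ inside the error itself. Using the state to pass information to a later decision goes back to Witsenhausen \cite{Wit}, and its digit-by-digit form appears in \cite{MS,PS}. We also borrow folded signal curves from Shannon \cite{Sha} and modular precoding from Tomlinson \cite{Tom}. The lower bounds use interval coverings as in \cite{LY}, the covering argument behind the Hardy--Littlewood inequality \cite{Ste}, and the concavity of block entropies \cite{CT}.

Section 2 fixes the setting. Section 3 treats \eqref{AL} and fixed approximations. Sections 4 and 5 deal with continuous time-dependent laws in dimension one and in higher dimensions. Section 6 drops continuity. Examples and open questions follow in Sections 7 and 8.

\section{Notations and mathematical background}
The norm is Euclidean, $\sat_a$ is the projection onto the closed ball of radius $a$ about $0$, and $\Delta m_k=m_{k+1}-m_k$. We fix integers $d,r\ge1$ and a gain $L>1$. Positive constants $c,C$, and the meaning of ``small $h$'', depend only on $d,r,L$.

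\medskip\noindent\textbf{Assumption 1:} $\|e_0\|\le1$, and $\mu$ belongs to the set $\mathcal M_r$ of $C^r$ functions $[0,\infty)\to\R^d$ with $\|\mu^{(j)}(t)\|\le1$ for all $t$ and $0\le j\le r$.

\medskip\noindent\textbf{Assumption 2:} The law $S:[0,\infty)\times\R^d\to\R^d$ satisfies $\|S\|\le L$. It may depend on $h$ and $r$.

\medskip
Both assumptions are in force throughout. A law is \emph{fixed} if it does not depend on $t$. The error of a law is
\[
\Err(S)=\sup_{\mu,\,e_0}\ \limsup_{k\to\infty}\|e_k\|.
\]
Put $x_k=e_k/h$, $m_k=\mu(kh)$, $U_k(x)=S(kh,hx)$ and $T_k(x)=x-U_k(x)$. Then
\begin{equation}\label{scaled}
x_{k+1}=T_k(x_k)+m_k,\qquad \|\Delta^jm_k\|\le h^j\quad(0\le j\le r).
\end{equation}
Conversely, continuous maps $U_k$ bounded by $L$ define a continuous law by linear interpolation in $t$.

The first lemma turns an asymptotic bound into a uniform one.

\begin{lemma}\label{conf}
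Suppose that $\Err(S)<hR$. Then there are $K\ge0$ and $\xi\in\R^d$ such that, for every $\nu\in\mathcal M_r$ with compact support in $(0,\infty)$, the sequence
\[
x_0=\xi,\qquad x_{k+1}=T_{K+k}(x_k)+\nu(kh)
\]
satisfies $\|x_k\|\le R$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Otherwise, from every time and state, some such $\nu$ takes the state outside the ball of radius $R$. Start from $0$, apply this $\nu$, wait until the exit has occurred and the support has ended, and repeat. The concatenated uncertainty lies in $\mathcal M_r$ and gives $\limsup\|x_k\|\ge R$.
\end{proof}

When using Lemma \ref{conf} we relabel time so that $K=0$. Fix a smooth $\chi$ with compact support in $(0,3)$ and $\chi=1$ on $[1,2]$. Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)$ and $\psi(0)=1$. For a small constant $c_0\le\frac12$ and $\varepsilon=c_0h^r$, the lemma applies to every finite sum
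\begin{equation}\label{test}
\nu(t)=\chi(t)P(t)+\sum_{k\ge1}\eta_k\psi(t/h-k),\qquad \eta_k\in[-\varepsilon,\varepsilon]^d,
\end{equation}
where $P$ is a polynomial of degree less than $r$ with coefficients in $[-c_0,c_0]^d$.

We also recall Vitali's lemma \cite{Ste}. A family of intervals of positive and uniformly bounded lengths has a countable disjoint subfamily whose five-fold enlargements cover the union of the family.

\section{Fixed approximations and guiding functions}
\begin{theorem}\label{fixed}
For small $h$ the following hold.
\begin{enumerate}
\item[(i)] The fixed law $S(e)=\sat_L((2-\sqrt h)e/h)$ has $\Err(S)\le h/2+Ch^{3/2}$.
\item[(ii)] $\Err(L\Sign_\delta)\ge h/2$ for all $M,N>0$ and every non-increasing $\delta>0$.
\item[(iii)] If $d=1$, every fixed continuous law has $\Err(S)\ge h/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $g=2-\sqrt h$ and $a=(L-1)/2$. The map $T=\mathrm{id}-g\sat_{L/g}$ is nonexpansive, because projections are firmly nonexpansive. It equals $(1-g)\,\mathrm{id}$ on the ball of radius $a$ about $m_k/g$, and $m_k/g$ is a fixed point of $T+m_k$. Hence $y_k=\|x_k-m_k/g\|$ satisfies
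\[
y_{k+1}\le y_k-\sqrt h\min(y_k,a)+h .
\]
For $\sqrt h<a$ this gives $\limsup y_k\le\sqrt h$, and (i) follows.

(ii) Taking $\mu$ and $e_0$ on a line through $0$, we may assume that $d=1$. Suppose that the error is less than $hR$ with $R<\frac12$. Each $U_k$ is odd and non-decreasing. It is concave on $[0,\infty)$, since a product of non-negative non-increasing convex functions is convex. Moreover, $U_k(R)$ is non-decreasing in $k$.

If $U_k(R)\le2R$ for all $k$, then $\mu\equiv1$ raises the state by at least $1-2R$ at each step spent in $[-R,R]$. The state cannot remain there. Otherwise there is $a>0$ with $U_k(R)\ge(2+a)R$ for all large $k$. Concavity then gives $|T_k(x)|\ge(1+a)|x|$ on $[-R,R]$. In \eqref{test} take $P=0$ and a single late $\eta_k$ that makes the state non-zero. The state then leaves $[-R,R]$, contrary to Lemma \ref{conf}.

(iii) Suppose that $\Err(S)<hR$ with $R<\frac12$, and let $A=(-R,R)$. For $v\in\{-1,0,1\}$, every orbit of $T+v$ that starts in $[-R-L,R+L]$ eventually stays in $A$. In particular, $T+1$ has no fixed point in $[R,R+L]$. If $T(R)+1>R$, then $T+1$ maps $[R,\infty)$ into itself, because $T(x)\ge x-L$. This is impossible, so $T(R)<R-1<-R$. Symmetrically, $T(-R)>R$.

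Now take $v=0$. Call $z\notin A$ a \emph{last exit} if $T^n(z)\in A$ for all $n\ge1$. Such a point has $|z|\le R+L$. Let $Y(z)$ be the closed interval between $z$ and $R\sign z$; it is disjoint from $A$. The interval $T(Y(z))$ contains a point of $A$ and a point outside $A$, so it contains some $w\in\{-R,R\}$. The orbit of $w$ has a last exit $z'=T^n(w)$. The interval $T^{n+1}(Y(z))$ contains $z'$ and a point of $A$, and therefore contains $Y(z')$.

Starting from the last exit of the orbit of $R$, we obtain compact intervals $Y_1,Y_2,\dots$, disjoint from $A$, with $T^{n_i}(Y_i)\supset Y_{i+1}$ and $n_i\ge1$. By compactness, the orbit of some point of $Y_1$ visits all of them in turn. This is a contradiction.
\end{proof}

\section{Time-dependent approximations in dimension one}
We first describe a design that serves in every dimension. Given homeomorphisms $f_k$ of $\R^d$, we read $v_k=f_k^{-1}(x_k)$ as an estimate of $m_k$ and use
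\begin{equation}\label{law}
U_k(x)=\sat_L\big(v+f_k(v)-f_{k+1}(v)\big),\qquad v=f_k^{-1}(x).
\end{equation}
This map is continuous. When the saturation is inactive, \eqref{scaled} becomes
\begin{equation}\label{rec}
f_{k+1}(v_{k+1})=f_{k+1}(v_k)+m_k-v_k .
\end{equation}

The design begins with a start-up phase. Use $U_k=\sat_L$ for $k<K_0:=\lceil1/(h(L-1))\rceil+1$. Then $\|x_{k+1}\|\le\max(\|x_k\|-L+1,1)$, so $x_{K_0}=m_{K_0-1}$. From $K_0$ on, use \eqref{law}. Fix an integer $n_0\ge4/(L-1)$, set $f_{K_0+i}(v)=(1-i/n_0)v$ for $0\le i<n_0$, and put $K=K_0+n_0-1$. In this phase the argument of $\sat_L$ is $(1+1/n_0)v_k$, and \eqref{rec} gives $\|v_{k+1}-m_{k+1}\|\le n_0\|v_k-m_k\|+h$. For small $h$ the saturation is therefore inactive, and
\begin{equation}\label{start}
\|v_K-m_K\|\le A_0h,
\end{equation}
where $A_0\ge1$ depends only on $L$.

It remains to choose $f_k$ for $k>K$. In both of our constructions, $\sup_{\|v\|\le2}\|f_k(v)\|$ and the inductive bound on $\|v_k-m_k\|$ tend to zero with $h$, uniformly in $k$. At each step of the induction, the argument of $\sat_L$ thus has norm at most $1+1/n_0+o(1)<L$, so \eqref{rec} holds. Since $\|x_k\|\le L$ for $k\ge K_0$, we may also blend $U_k$ into $L\Sign$ on $L\le\|x\|\le2L$ without changing any trajectory.

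\begin{theorem}\label{scalar}
Let $d=1$, let $h$ be small, and put $E(h)=h\log\log(1/h)/\log(1/h)$.
\begin{enumerate}
\item[(i)] Every law that is continuous in $e$ has $\Err(S)\ge cE(h)$.
\item[(ii)] Some continuous law, equal to $L\Sign(e)$ for $|e|\ge2Lh$, has $\Err(S)\le CE(h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\Err(S)<hR$. We may assume that $R\ge h$ and that $R$ is below a small constant. We follow pairs of constant uncertainties that produce the same state, and show that their distance grows at most steps.

\emph{Step 1: a family of trajectories.} In \eqref{test} take $P\equiv v\in V:=[-c_0,c_0]$, and give $V$ the uniform probability $\mathbb P$. Let $k_0=\lceil1/h\rceil$, and let $g(v)$ be the state at time $k_0$ when all $\eta_k$ vanish. The function $g$ is continuous.

Let $Q$ be the continuous function that equals $\theta+\varepsilon j$ on $[\theta+\varepsilon j,\theta+\varepsilon(j+\frac34)]$ for $j\in\Z$ and is affine in between. By averaging over $\theta\in[0,\varepsilon)$, we can choose $\theta$ so that $Q(g(v))\in\theta+\varepsilon\Z$ with probability at least $\frac34$. Take $\eta_{k_0-1}=Q(g(v))-g(v)$ and all other $\eta_k=0$. Denote the state at time $k_0+i$ by $\varphi_i(v)$. The functions $\varphi_i:V\to[-R,R]$ are continuous, and for $0\le i\le1/(2h)$,
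\begin{equation}\label{chord}
\varphi_i(a)=\varphi_i(b)\quad\Longrightarrow\quad\varphi_{i+1}(a)-\varphi_{i+1}(b)=a-b .
\end{equation}
Define
\[
\lambda_i(v)=\max\{|a-b|:\ a,b\in V,\ \varphi_i(a)=\varphi_i(b),\ |v-a|\le|a-b|\}\le1 .
\]
By compactness the maximum is attained and $\lambda_i$ is upper semicontinuous.

At most $3/\varepsilon$ points of $\theta+\varepsilon\Z$ lie in $[-R,R]$. Put $\lambda_*=c_0\varepsilon/12$. Among the corresponding level sets of $\varphi_0$, those of diameter at most $2\lambda_*$ have total probability at most $\frac14$. On the others, the choice $a=v$ gives $\lambda_0(v)\ge\lambda_*$. Thus
\begin{equation}\label{init}
\mathbb P(\lambda_0\ge\lambda_*)\ge\tfrac12 .
\end{equation}

\emph{Step 2: slow growth is rare.} For $D\ge1$ let
\[
E_i(D)=\{v:\ \lambda_i(v)>0,\ \lambda_{i+1}(v)\le D\lambda_i(v)\}.
\]
We claim that
\begin{equation}\label{weak}
\mathbb P(E_i(D))\le C_1DR,\qquad C_1=40/c_0 .
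\end{equation}
For $v\in E_i(D)$ write $l_v=\lambda_i(v)$. By \eqref{chord} and the intermediate value theorem, the image of $V\cap[v-2l_v,v+2l_v]$ under $\varphi_{i+1}$ contains an interval $J_v$ of length $l_v$. Apply Vitali's lemma to the intervals $[v-4Dl_v,v+4Dl_v]$.

Suppose that $J_v$ meets $J_{v'}$ for two distinct selected points. Then $\varphi_{i+1}(a)=\varphi_{i+1}(b)$ for some $a,b$ with $|a-v|\le2l_v$ and $|b-v'|\le2l_{v'}$. Hence
\[
|a-b|>(4D-2)(l_v+l_{v'})\ge2Dl_v\ge|v-a| .
\]
This gives $\lambda_{i+1}(v)>2Dl_v$, a contradiction. So the selected $J_v$ are disjoint subsets of $[-R,R]$, and $\sum l_v\le2R$. The length of $E_i(D)$ is then at most $40D\sum l_v\le80DR$, which proves \eqref{weak}.

\emph{Step 3: conclusion.} Let $n=\lfloor1/(8C_1R)\rfloor\le1/(2h)$. With probability at least $\frac78$, the point $v$ lies in no $E_i(1)$ with $i<n$. The expected number of $i<n$ with $v\in E_i(R^{-1/2})$ is at most $C_1n\sqrt R\le n/16$. This number is therefore at most $n/2$ with probability at least $\frac78$.

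By \eqref{init}, some $v$ has both properties and satisfies $\lambda_0(v)\ge\lambda_*$. For this $v$, the sequence $\lambda_0(v),\dots,\lambda_n(v)$ increases, and at least $n/2$ of its ratios exceed $R^{-1/2}$. Thus $1\ge\lambda_*R^{-n/4}$. It follows that $R^{-1}\log(1/R)\le C\log(1/h)$, which gives (i).

(ii) Let $n$ be the largest integer with $8A_0n^{2n+1}h\le1$, so that $n\asymp h/E(h)$. Put $\rho=1/n$ and, for $k>K$,
\[
z_k=-1+\rho\,(k\bmod(2n+1)),\qquad f_k(v)=\rho v+(1-\rho)\sat_\rho(v-z_k).
\]
The slope of $f_k$ is $1$ on the moving window $[z_k-\rho,z_k+\rho]$ and $\rho$ elsewhere. The function $G=f_{k+1}-\mathrm{id}$ is $1$-Lipschitz and is constant on the window of $f_{k+1}$. Equation \eqref{rec} reads
\[
f_{k+1}(v_{k+1})-f_{k+1}(m_k)=G(v_k)-G(m_k).
\]
So $\alpha_k=|v_k-m_k|$ satisfies $\alpha_{k+1}\le n\alpha_k+h$. If $\alpha_k\le\rho/4$ and $|m_k-z_{k+1}|\le3\rho/4$, then even $\alpha_{k+1}\le h$.

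Suppose that $\alpha_k\le A_0h$, as is true for $k=K$. Then $\alpha_{k+i}\le2A_0n^ih\le\rho/4$ for $0\le i\le2n$. For one such $i$ we have $|m_k-z_{k+i+1}|\le\rho/2$, while $|m_{k+i}-m_k|\le2nh\le\rho/4$. Hence $\alpha_{k+i+1}\le h$. By induction, $\alpha_k\le\rho/4$ for all $k\ge K$. Therefore $|x_k|=|f_k(v_k)|\le3\rho$ for $k>K$.
\end{proof}

\begin{remark}\label{radial}
Part (i) also holds in $\R^d$ for two families of continuous laws. For radial laws, where $S(t,e)$ is a multiple of $e$, restrict $\mu$ and $e_0$ to a line. For componentwise laws, consider one coordinate.
\end{remark}

\section{A continuous approximation in higher dimensions}
By Remark \ref{radial}, gaining a power of $h$ requires a different kind of law. We let the coordinates take turns. At each step about half of them measure their components of $m_k$ to within $O(h)$, while the others store a coarse estimate of the whole vector. The difficulty is to pass continuously from one coarse value to the next.

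Let $0<w\le\rho$ and $\theta\in[0,\rho+w)$. The \emph{passes} are the intervals $\Pi_j=\theta+j(\rho+w)+[0,\rho]$, $j\in\Z$. The \emph{gaps} are the closed intervals of length $w$ between them. We use four continuous piecewise affine functions on $\R$.
\begin{itemize}
\item $\sigma$ is increasing. It maps $\Pi_j$ affinely onto $[2j,2j+1]$ and the next gap affinely onto $[2j+1,2j+2]$.
\item $\ell$ vanishes at $0$. It has slope $1$ within distance $w$ of a gap and slope $w/\rho$ elsewhere.
\item $a$ equals $6j$ on $[2j,2j+1]$, and $b$ equals $2j$ on $[6j-2,6j+2]$. Between these intervals they have slopes $6$ and $1$, respectively.
\end{itemize}
For $w\le W\le\rho$ define the \emph{fold}
\[
\Phi(s,y)=\Big(\rho\big[\sigma(s)-b\big(y/W+a(\sigma(s))\big)\big],\ \ y+Wa(\sigma(s))\Big).
\]
It is a homeomorphism of $\R^2$, being composed of coordinatewise homeomorphisms and two shears. On each rectangle $\Pi_j\times[-2W,2W]$ it is a translation. For $|y|\le W$,
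\begin{equation}\label{size}
|\Phi_1(s,y)|\le2\rho,\qquad|\Phi_2(s,y)|\le CW(1+|s|/\rho),\qquad|\ell(s)|\le Cw(1+|s|/\rho),
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{fold}
Let $|y|\le W$, $|\ell(s)-\ell(m)|\le\zeta$ and $|\eta|\le\zeta$, where $\zeta\le w/24$. If
\[
\Phi(s',y')=\Phi(s,y)+(m-s,\eta),
\]
then $|s'-m|\le3\zeta$ and $|y'-y|\le13\zeta$. If moreover $m$ is at distance at least $w$ from the gaps, then $(s',y')=(m,y+\eta)$.
\end{lemma}
\begin{proof}
If $s$ and $m$ lie in one pass, the translation property gives $(s',y')=(m,y+\eta)$. Otherwise the segment between them meets a gap. By the definition of $\ell$, both points are then within $\zeta$ of this gap, and $|s-m|\le\zeta$. This proves the last assertion.

In the remaining case put $z=y/W+a(\sigma(s))$. Then
\[
\sigma(s')-\sigma(s)=\frac{m-s}\rho+b(z+\eta/W)-b(z),\qquad y'-y=\eta-W\big[a(\sigma(s'))-a(\sigma(s))\big].
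\]
Thus $|\sigma(s')-\sigma(s)|\le2\zeta/W\le\frac1{12}$ and $|y'-y|\le13\zeta$.

Suppose that $\sigma(s)$ is within $\frac1{12}$ of some $[2j,2j+1]$. Then $z$ and $z+\eta/W$ lie in $[6j-2,6j+2]$, so the terms with $b$ cancel. Since $\sigma^{-1}$ is $\rho$-Lipschitz, $|s'-s|\le\zeta$. Otherwise $s$ and $s'$ lie in the same gap, and $|s'-s|\le2\zeta w/W\le2\zeta$. In both cases $|s'-m|\le3\zeta$.
\end{proof}

\begin{theorem}\label{vector}
Let $d\ge2$, $q=\lfloor d/2\rfloor$ and $\kappa=q/(d+q)$. For small $h$ there is a continuous law, equal to $L\Sign(e)$ for $\|e\|\ge2Lh$, with
\[
\Err(S)\le Ch^{1+\kappa}.
\]
Here $\kappa=1/3$ for even $d$, and $\kappa=(d-1)/(3d-1)$ for odd $d$.
\end{theorem}
\begin{proof}
We use \eqref{law} with the start-up phase of Section 4. Set
\[
A=2\cdot13^d,\qquad B=\max(A_0,A+1),\qquad w=24AB(A+1)^{2d+3}h,\qquad\rho=w^\kappa .
\]

\emph{Step 1: the maps $f_k$.} The \emph{active} coordinates at time $k$ are $I_k=\{1,\dots,q\}$ for even $k$ and $I_k=\{q+1,\dots,d\}$ for odd $k$. The others are \emph{passive}. Let
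\[
\theta_k=\frac{\rho+w}{d+1}\big(\lfloor k/2\rfloor\bmod(d+1)\big),
\]
and let $\ell_k$ be the function $\ell$ with offset $\theta_k$. For $k>K$, the homeomorphism $f_k$ consists of the following operations. All of its folds have offset $\theta_k$.
\begin{enumerate}
\item Apply $\ell_{k+1}$ to each passive coordinate.
\item Form $q$ disjoint pairs (active, passive), and fold each pair with $W=W_0$.
\item If an active coordinate $i_*$ is left over, then $d$ and $k$ are odd and the passive coordinates are $1,\dots,q$. In this case fold the pairs $(i_*,1),(1,2),\dots,(q-1,q)$, in this order, with $W=W_1$.
\end{enumerate}
Here $W_0=C'w/\rho$ and $W_1=C''w/\rho^2$. By \eqref{size} we can choose $C',C''\ge1$ so that, for $\|v\|\le2$, the passive coordinates are bounded by $W_0$ after operation 1 and by $W_1$ after operation 2. Then $|y|\le W$ in every fold.

For even $d$ we have $w=\rho^3$, and for odd $d$ we have $w=\rho^{3+1/q}$. So every fold that is used has $w\le W\le\rho$ for small $h$, and $W_1=O(\rho)$. After the $i$-th fold of operation 3, coordinate $i$ is $O(\rho^{i/q})$, by \eqref{size} and induction on $i$. Therefore
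\begin{equation}\label{small}
\|f_k(v)\|\le C\rho\qquad(\|v\|\le2).
\end{equation}

\emph{Step 2: one step of the recursion.} For $k\ge K$ define
\[
\alpha_k=\max_{i\notin I_{k+1}}|v_k^i-m_k^i|,\qquad\beta_k=\max_{i\in I_{k+1}}|\ell_{k+1}(v_k^i)-\ell_{k+1}(m_k^i)|,\qquad\zeta_k=\max(\alpha_k,\beta_k).
\]
Suppose that $A\zeta_k\le w/24$. Then $\|v_k-m_k\|\le\sqrt d\,\rho$, so $\|v_k\|\le2$ and \eqref{rec} holds.

We solve \eqref{rec} by undoing the folds of $f_{k+1}$ in reverse order, keeping track of the displacement from the corresponding stage of $f_{k+1}(v_k)$. There are at most $d$ folds. An active coordinate $i$ enters exactly one of them, as $s=v_k^i$, and its displacement is $m_k^i-v_k^i$ until that fold is undone. The passive displacements are initially at most $\alpha_k$.

Lemma \ref{fold} applies to each fold. We take $m=m_k^i$ if $s$ is active, and $m$ equal to $s$ plus its displacement if $s$ is passive. Each application multiplies the bound $\zeta$ by at most $13$. At the end,
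\[
|v_{k+1}^i-m_k^i|\le13^d\zeta_k\quad(i\in I_{k+1}),\qquad|\ell_{k+2}(v_{k+1}^i)-\ell_{k+2}(v_k^i)|\le13^d\zeta_k\quad(i\notin I_{k+1}).
\]
Since $\ell_{k+2}$ is $1$-Lipschitz and $\|\Delta m_k\|\le h$, we obtain
\begin{equation}\label{grow}
\zeta_{k+1}\le A\zeta_k+h .
\end{equation}

Call step $k$ \emph{clear} if every coordinate of $m_k$ is at distance at least $w$ from the gaps with offset $\theta_{k+1}$. In a clear step, a fold with active $s$ returns $m_k^i$ exactly and leaves the passive displacement unchanged. The other folds involve only passive displacements. Hence $\alpha_{k+1}\le h$ and $\beta_{k+1}\le A\alpha_k+h$. Two consecutive clear steps therefore give
\begin{equation}\label{reset}
\zeta_{k+2}\le(A+1)h\le Bh .
\end{equation}

\emph{Step 3: clear steps recur.} Any $2d+3$ consecutive steps contain $d+1$ pairs of consecutive steps, one pair for each offset. Gaps with different offsets are at least $\rho/(d+1)-w$ apart. During these steps $m_k$ moves by $O(h)$, and $h\le w=o(\rho)$. So each of the $d$ coordinates of $m_k$ prevents at most one pair from being clear, and some pair is clear.

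By \eqref{start}, $\zeta_K\le Bh$. Induction with \eqref{grow} and \eqref{reset} now gives $\zeta_k\le B(A+1)^{2d+3}h=w/(24A)$ for all $k\ge K$, so the hypothesis of Step 2 always holds. By \eqref{small}, $\|x_k\|\le C\rho\le Ch^\kappa$ for $k>K$.
\end{proof}

\begin{remark}
(i) By \eqref{sys}, $\limsup_k\|S(kh,e_k)-\mu(kh)\|\le2\Err(S)/h$. For the laws of Theorems \ref{scalar} and \ref{vector}, the chattering amplitude of the input therefore tends to zero with $h$.

(ii) Both laws are periodic after the start-up phase. That phase uses the bound on $e_0$, and we do not claim recovery from a later jump of the state. No attempt was made to obtain practical constants.
\end{remark}

\section{The limit for all laws without memory}
The next result shows that Theorem \ref{vector} is optimal for even $d$ and $r=1$. It also measures the cost of continuity in Theorem \ref{scalar}. Let $\tau=\tau_r$ be the unique solution in $(0,r)$ of
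\begin{equation}\label{tau}
\tau=\int_\tau^r\frac{ds}{\lceil s\rceil+1}.
\end{equation}
The integral equals $\log\frac{r+1}{\tau+1}$ up to an absolute constant, so $\tau_r\sim\log r$ as $r\to\infty$.

\begin{theorem}\label{all}
For all $d,r\ge1$ and small $h$:
\begin{enumerate}
\item[(i)] every law has $\Err(S)\ge ch^{1+\tau_r}$;
\item[(ii)] some time-periodic law, not required to be continuous, has $\Err(S)\le Ch^{1+\tau_r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\Err(S)<hR$. We may assume that $R\le h^\tau$. In \eqref{test}, take the coefficients of $P$ independent and uniform. For $1\le k\le2/h$, choose $\eta_k$ so as to round $x_{k+1}$ down to $\varepsilon\Z^d$. These states are random variables with at most $(2R/\varepsilon+1)^d$ values. Put $p_k=P(kh)$. For $kh\in[1,2]$,
\begin{equation}\label{know}
p_k=x_{k+1}-T_k(x_k)+O(h^r),\qquad p_k=-T_k(x_k)+O(h^\tau).
\end{equation}

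Let $\HH$ denote Shannon entropy, and put $\Lambda=d\log(1/h)$. Write $X\to Y$ if each value of $X$ is compatible with at most $C$ values of $Y$. This implies $\HH(Y|X)=O(1)$. For $0<s\le r$ let
\[
Y_k^s=\big(\lfloor p_{k+i}/h^s\rfloor\big)_{0\le i<\lceil s\rceil},\qquad n(s)=\begin{cases}\lceil s\rceil,&s\le\tau,\\ \lceil s\rceil+1,&s>\tau,\end{cases}
\]
with integer parts taken coordinatewise. Let $Y_k^0$ be constant and $n(0)=1$. We need three facts.
\begin{enumerate}
\item[(a)] $Y_k^s\to Y_{k+1}^s$ and $Y_{k+1}^s\to Y_k^s$, because $\Delta^{\lceil s\rceil}p_k=O(h^s)$. Also $Y_k^s\to Y_k^{s'}$ for $s'\le s$.
\item[(b)] $(x_k,\dots,x_{k+n(s)-1})\to Y_k^s$, by \eqref{know}.
\item[(c)] $\HH(Y_k^s)=\Lambda\int_0^s\lceil u\rceil\,du+O(1)$.
\end{enumerate}
To prove (c), observe that $(h^{-i}\Delta^ip_k)_{i<r}$ is the image of the coefficients of $P$ under a triangular matrix with bounded entries and diagonal entries $i!$. This vector is thus bounded and has a bounded density. Put
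\[
N_s=\exp\Big(\Lambda\sum_{0\le i<\lceil s\rceil}(s-i)\Big).
\]
Then $(\lfloor\Delta^ip_k/h^s\rfloor)_{i<\lceil s\rceil}$ takes at most $CN_s$ values, each with probability at most $C/N_s$. This variable and $Y_k^s$ determine each other up to $C$ values. Finally, the sum in $N_s$ equals the integral in (c).

For $0\le n\le r+1$, let $g_s(n)$ be the average of $\HH(x_k,\dots,x_{k+n-1}\,|\,Y_k^s)$ over the integers $k\in[1/h,3/(2h)]$. In particular $g_s(0)=0$. Apply submodularity of entropy, conditionally on $Y_k^s$, to the two blocks of length $n$ that start at $k$ and $k+1$. By (a), replacing $Y_k^s$ with $Y_{k+1}^s$ costs $O(1)$. Shifting the range of $k$ by one changes an average by $O(h\Lambda)=O(1)$. Hence
\[
g_s(n+1)+g_s(n-1)\le2g_s(n)+C\qquad(1\le n\le r),
\]
and consequently
\begin{equation}\label{han}
g_s(n)/n\ge g_s(n')/n'-C\qquad(1\le n\le n'\le r+1).
\end{equation}

Let $s'<s$ be consecutive points of $\{0,1,\dots,r\}\cup\{\tau\}$, and let $X$ be the block in (b). The chain rule, (a) and (b) give
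\[
\HH(X|Y_k^{s'})\ge\HH(Y_k^s)-\HH(Y_k^{s'})+\HH(X|Y_k^s)-C .
\]
We average this inequality and use (c), \eqref{han} and $n(s')\le n(s)$. The result is
\[
\frac{g_{s'}(n(s'))}{n(s')}\ge\frac{g_s(n(s))}{n(s)}+\Lambda\int_{s'}^s\frac{\lceil u\rceil}{n(u)}\,du-C .
\]
Summing over consecutive points and using \eqref{tau}, we get
\[
d\log(2R/\varepsilon+1)\ge g_0(1)\ge\Lambda(r-\tau)-C .
\]
Since $\varepsilon=c_0h^r$ and $\tau<r$, it follows that $R\ge ch^\tau$.

(ii) We first show that a perturbation of size $O(h^\tau)$ of any desired value of $T_k(x)$ lets us predict $m_k$ from $x_k$ alone. Each coordinate is treated separately.

\emph{Slots.} For integers $j$ with $\tau<j\le r$ put
\[
\gamma_j=\frac{j-\max(\tau,j-1)}{j+1}.
\]
By \eqref{tau}, $\sum_j\gamma_j=\tau$. A \emph{slot} is a pair $(j,i)$ with $0\le i\le j$, and its modulus is $a=h^{\max(\tau,j-1)+i\gamma_j}$. We have $ah^{\gamma_j}\ge h^j$. In lexicographic order the moduli decrease from $h^\tau$, and the one after $a$ is $ah^{\gamma_j}$.

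Put $C_0=(r+1)2^{r+2}+2$. Let $b_j=4$ for the first $j$, and $b_{j+1}=4C_0h^{\gamma_j}b_j$. Then $b_{r+1}=O(h^\tau)$, and $a/b_j\le h^{\gamma_r}$ for every slot. Attach to the slot $(j,i)$ the numbers
\[
\omega_l=\frac{u_l}a-\frac{u_{l-1}}{b_j},\qquad u_l=(-1)^{j-l}\binom jl\qquad(0\le l\le j),
\]
with $u_{-1}=\omega_{-1}=0$. For small $h$ and $0\le l\le j$ we have $1/(2a)\le|\omega_l|\le2^{r+1}/a$.

\emph{Writing.} At time $k$ and state $x$, the slot $(j,i)$ asks that $T=T_k(x)$ satisfy
\begin{equation}\label{cong}
\omega_lT\equiv\omega_{l-1}x\pmod1,\qquad l=(k-i)\bmod(j+1).
\end{equation}
Start from any desired value $z$ and go through the slots in order. For each slot, move $T$ to a nearest solution of \eqref{cong}. This move has length at most $a$, and all later moves add up to at most $2ah^{\gamma_j}$. The final value thus satisfies $|T-z|\le2h^\tau$, and it satisfies each congruence up to an error of $2^{r+2}h^{\gamma_j}$.

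\emph{Reading.} Let $k\ge r+1$. For a given $j$, take the slot with $i=k\bmod(j+1)$ and put $n=k-j-1$. Add its congruences at times $n,\dots,k-1$. By \eqref{scaled}, the sum of the quantities $\omega_lT-\omega_{l-1}x$ telescopes to
\[
\omega_jx_k-\sum_{l=0}^j\omega_lm_{n+l}=\omega_jx_k-\frac{m_k}{b_j}-\frac{\Delta^jm_n}a+\frac{\Delta^jm_{n+1}}{b_j}.
\]
Each of the last two terms has modulus at most $h^{\gamma_j}$. So $m_k$ is within $C_0h^{\gamma_j}b_j=b_{j+1}/4$ of the set $b_j(\omega_jx_k+\Z)$.

Start with $p=0$. For increasing $j$, replace $p$ by a nearest point of this set. For small $h$ we have $b_{j+1}<b_j$, so the bound $|p-m_k|\le b_j/4$ before a replacement implies $|p-m_k|\le b_{j+1}/4$ after it. This defines a prediction $p=p_k(x)$ with $p_k(x_k)=m_k+O(h^\tau)$, whatever desired values were used.

\emph{The law.} Let $L'=(1+L)/2$, and take as desired value the vector $z=x-\sat_{L'}(x+p_k(x))$. The resulting law is periodic in $k$, and $\|U_k\|\le L'+O(h^\tau)\le L$. For $k\ge r+1$,
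\[
\|x_{k+1}\|\le(\|x_k\|+1-L')_++Ch^\tau .
\]
Hence $\limsup\|x_k\|\le Ch^\tau$.
\end{proof}

\section{Examples}
\begin{example}
The three-dimensional test in \cite{AL} has $\mu(t)=(3,2,-1)^T\cos t$ and gain $40$. After division by $\sqrt{14}$ it satisfies Assumptions 1--2 for every $r$. Over the whole class $\mathcal M_r$, every tuning of \eqref{AL} has error at least $h/2$. Every radial or componentwise continuous law has error at least $cE(h)$. The continuous law of Theorem \ref{vector} has error $O(h^{5/4})$. The two lower bounds concern the worst uncertainty in the class, which need not be this particular signal.
\end{example}

\begin{example}
Equation \eqref{tau} gives $1+\tau_r=4/3$, $14/9$, $31/18$, $167/90$ and $59/30$ for $r=1,\dots,5$, and $1+\tau_6>2$. So for $d=1$ and $r=6$, a discontinuous law without memory has error $o(h^2)$, whereas every continuous one has error at least $cE(h)$.
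\end{example}

\section{Conclusion and perspectives}
For the scheme \eqref{sys}, the guiding function of \cite{AL} does not improve on the leading term of a fixed saturation in the worst case. Other forms of time dependence do. Continuous laws gain exactly a factor of order $\log(1/h)/\log\log(1/h)$ in dimension one, and a power of $h$ in every higher dimension. For $r=1$ and even $d$, they attain the order $h^{4/3}$, which no law without memory can beat.

We have not determined the exact order for continuous laws when $d\ge3$ is odd, or when $d\ge2$ and $r\ge2$. The first open case is $d=3$, $r=1$, where the exponent lies between $5/4$ and $4/3$. Measurement noise, and the coupling with the unmeasured part of a Lur'e observer, also remain to be studied.

\end{document}
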